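# A short proof of the convergence criterion for the mixed projection method

Claude

*Autonomous unpublished manuscript*

**Abstract** Zeng and Yao studied a mixed projection method for a system of two variational inequalities in a real Hilbert space. Their main theorem concerns solvable systems with bounded continuous mappings and a pseudomonotone associated operator. Under smallness and summability conditions on the parameters, it says that the iterates converge strongly to a solution if and only if their distances to the solution set have lower limit zero. We prove this theorem from a single convex-combination inequality, with no auxiliary lemmas and with fewer conditions on the parameters. Under divergence conditions in place of summability, the same inequality gives their theorem for strongly pseudomonotone operators and a corrected form of their theorem for monotone mappings.

**Keywords** Hilbert space · Variational inequality · Pseudomonotone operator · Projection method · Iterative regularization

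**Mathematics Subject Classification** 47J20 · 47J25 · 47H05

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, and $F:D(F)\to H$ and $K:D(K)\to H$ are mappings on nonempty closed convex subsets of $H$. A mapping is *bounded* if it sends bounded sets to bounded sets. Zeng and Yao [13] considered the problem of finding $[u^*,v^*]\in D(F)\times D(K)$ with

$$
\begin{cases}
\langle Fu^*-v^*,x-u^*\rangle\ge0 & \text{for all } x\in D(F),\\
\langle Kv^*+u^*,y-v^*\rangle\ge0 & \text{for all } y\in D(K).
\end{cases}\tag{1.1}
$$

Denote its solution set by $\Omega$. In the Hilbert space $H\times H$, put

$$
C=D(F)\times D(K),\qquad T[u,v]=[Fu-v,\;Kv+u].
$$

Adding the two inequalities in (1.1), or conversely varying one coordinate at a time, shows that

$$
\Omega=\{p\in C:\langle Tp,z-p\rangle\ge0\ \text{ for all } z\in C\}.
$$

The operator $T$ inherits boundedness and continuity from $F$ and $K$.

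**Definition 1.1** The operator $T$ is called

(i) *monotone* if $\langle Tz-Ty,z-y\rangle\ge0$ for all $y,z\in C$;

(ii) *pseudomonotone* if, for $y,z\in C$, the inequality $\langle Ty,z-y\rangle\ge0$ implies $\langle Tz,z-y\rangle\ge0$;

(iii) *strongly pseudomonotone* with constant $\kappa>0$ if the same inequality implies $\langle Tz,z-y\rangle\ge\kappa\|z-y\|^2$.

Each of (i) and (iii) implies (ii), and (ii) gives

$$
\langle Tz,z-p\rangle\ge0\qquad(z\in C,\ p\in\Omega).\tag{1.2}
$$

Fix $z_0=[u_0,v_0]$ and $w=[w_1,w_2]$ in $C$. For sequences $\{\alpha_n\},\{\lambda_n\},\{\theta_n\}$ in $(0,1]$, the *mixed projection method* is

$$
\begin{cases}
u_{n+1}=(1-\alpha_n)u_n+\alpha_nP_{D(F)}\big(u_n-\lambda_n(Fu_n-v_n+\theta_n(u_n-w_1))\big),\\
v_{n+1}=(1-\alpha_n)v_n+\alpha_nP_{D(K)}\big(v_n-\lambda_n(Kv_n+u_n+\theta_n(v_n-w_2))\big),
\end{cases}
$$

where $P$ denotes metric projection. Projection onto a product acts coordinatewise, so the points $z_n=[u_n,v_n]\in C$ satisfy

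$$
z_{n+1}=(1-\alpha_n)z_n+\alpha_nP_C(z_n-\lambda_ng_n),\qquad g_n=Tz_n+\theta_n(z_n-w).\tag{1.3}
$$

Iterations with such a regularizing term were studied by Bruck [3] and Bakushinskii [2]. Alber, Kartsatos and Litsyn [1] treated them without assuming the iterates bounded. Chidume and Zegeye [7] applied (1.3), with $\alpha_n=1$, to the Hammerstein equation $u+KFu=0$. The main result of [13] is the following.

**Theorem 1.1** [13, Theorem 2.1] *Let $F$ and $K$ be bounded and continuous, let $T$ be pseudomonotone, and let $\Omega\neq\emptyset$. Assume $\theta_n\to0$, $\lambda_n/\theta_n\to0$ and $\sum\lambda_n\theta_n<\infty$. There is $d>0$ such that, if $\lambda_n\le d$ and $\lambda_n/\theta_n\le d^2$ for all $n$, then $\{z_n\}$ converges strongly to a point of $\Omega$ if and only if $\liminf_n\operatorname{dist}(z_n,\Omega)=0$.*

The proof in [13] obtains boundedness by an argument by contradiction that involves solving a quadratic inequality. It then derives a second recursion, with factor $1+\lambda_n\theta_n$, applies a lemma on sequences to get $\operatorname{dist}(z_n,\Omega)\to0$, and controls the tails by an infinite product. The part after the second recursion can be replaced by a citation of the convergence criterion for quasi-Fejér sequences of Combettes and Vũ [10, Proposition 3.4]; see also [9, Theorem 3.11]. That criterion is proved by the same kind of argument, however, and the boundedness proof is still needed. We know of no shorter treatment of Theorem 1.1.

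In the proof below, the regularizing term is expanded exactly instead of being bounded by the Cauchy–Schwarz inequality. The resulting recursion has factor $1-\alpha_n\lambda_n\theta_n$ and is a convex combination. It gives boundedness by a direct induction, and summing it gives the Cauchy property.

The individual devices are familiar. Induction on a convex combination is the usual way to bound Halpern's iteration [11]. Cai and Zheng [5, Lemma 1] and Chen [6, proof of Theorem 1] bound anchored forward steps in a related way, for monotone Lipschitz operators and particular step sizes. The closing Cauchy argument is the standard one for Fejér-type sequences [9,10].

The following well-known fact (cf. [12]) is needed only for Theorems 2.2 and 2.3.

**Lemma 1.1** *Let real sequences satisfy $c_{n+1}\le(1-s_n)c_n+s_nr_n$ and $0\le s_n\le1$ for large $n$, with $\sum s_n=\infty$ and $r_n\to0$. Then $\limsup_n c_n\le0$.*

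*Proof* Given $\eta>0$, we have $c_{n+1}-\eta\le(1-s_n)(c_n-\eta)$ for all $n$ from some $m$ on. Hence $c_n-\eta\le(c_m-\eta)\prod_{j=m}^{n-1}(1-s_j)$, and the right side tends to $0$. □

## 2 Main results

In this section $F$ and $K$ are bounded, $\Omega\ne\emptyset$, and $\{z_n\}$ is given by (1.3). Fix $q\in\Omega$ and define

$$
R^2=\|z_0-q\|^2+\|w-q\|^2+1,\qquad B=\{z\in C:\|z-q\|^2\le R^2\},
$$

$$
M=1+\sup_{z\in B}\big(\|Tz\|+\|z-w\|\big),\qquad d=1/M.
$$

The number $d>0$ does not depend on the parameter sequences. We also write

$$
t_n=\alpha_n\lambda_n\theta_n\in(0,1],\qquad \varepsilon_n=\frac{\lambda_n}{\theta_n}\|g_n\|^2 .
$$

**Theorem 2.1** *Let $F$ and $K$ be bounded and continuous, let $T$ be pseudomonotone, and let $\Omega\neq\emptyset$. Assume that $\lambda_n/\theta_n\le d^2$ for all $n$ and that $\sum\alpha_n\lambda_n\theta_n<\infty$. Then $\{z_n\}$ converges strongly to a point of $\Omega$ if and only if $\liminf_n\operatorname{dist}(z_n,\Omega)=0$.*

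*Proof* Necessity is immediate. Sufficiency takes three steps.

*Step 1. The basic inequality.* Let $y\in C$. Since $\|\cdot\|^2$ is convex, and $P_C$ is nonexpansive and fixes $y$,

$$
\begin{aligned}
\|z_{n+1}-y\|^2&\le(1-\alpha_n)\|z_n-y\|^2+\alpha_n\|z_n-y-\lambda_ng_n\|^2\\
&=\|z_n-y\|^2-2t_n\langle z_n-w,z_n-y\rangle+t_n\varepsilon_n-2\alpha_n\lambda_n\langle Tz_n,z_n-y\rangle .
\end{aligned}
$$

Substituting $2\langle z_n-w,z_n-y\rangle=\|z_n-y\|^2+\|z_n-w\|^2-\|w-y\|^2$ gives

$$
\begin{aligned}
\|z_{n+1}-y\|^2\le{}&(1-t_n)\|z_n-y\|^2+t_n\big(\|w-y\|^2+\varepsilon_n\big)\\
&-t_n\|z_n-w\|^2-2\alpha_n\lambda_n\langle Tz_n,z_n-y\rangle .
\end{aligned}\tag{2.1}
$$

In particular, by (1.2),

$$
\|z_{n+1}-p\|^2\le(1-t_n)\|z_n-p\|^2+t_n\big(\|w-p\|^2+\varepsilon_n\big)\qquad(p\in\Omega).\tag{2.2}
$$

*Step 2. For every $n$, $z_n\in B$ and $\varepsilon_n\le1$.* Clearly $z_0\in B$. If $z_n\in B$, then $\|g_n\|\le M$, so $\varepsilon_n\le d^2M^2=1$. Now (2.2) with $p=q$ gives $\|z_{n+1}-q\|^2\le(1-t_n)R^2+t_nR^2=R^2$, so $z_{n+1}\in B$.

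*Step 3. Convergence to a solution.* By hypothesis there are indices $m_k\to\infty$ and points $p_k\in\Omega$ with $\|z_{m_k}-p_k\|\to0$. By Step 2, $L=1+\sup_k\|w-p_k\|^2$ is finite. Summing (2.2) with $p=p_k$, we obtain

$$
\sup_{n\ge m_k}\|z_n-p_k\|^2\le\|z_{m_k}-p_k\|^2+L\sum_{j\ge m_k}t_j\longrightarrow0\qquad(k\to\infty).
$$

Thus $\{z_n\}$ is a Cauchy sequence, and its limit $\bar z\in C$ is also the limit of $\{p_k\}$. For each $z\in C$, continuity of $T$ gives $\langle T\bar z,z-\bar z\rangle=\lim_k\langle Tp_k,z-p_k\rangle\ge0$. Hence $\bar z\in\Omega$. □

**Remark 2.1** Since $\alpha_n\le1$, Theorem 2.1 contains Theorem 1.1. The conditions $\theta_n\to0$, $\lambda_n/\theta_n\to0$ and $\lambda_n\le d$ are not needed, and pseudomonotonicity enters only through (1.2).

Steps 1 and 2 use neither continuity nor summability, so they also apply in the next two theorems. The first contains [13, Theorem 2.2].

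**Theorem 2.2** *Let $F$ and $K$ be bounded, let $T$ be strongly pseudomonotone with constant $\kappa$, and let $\Omega\ne\emptyset$. Assume that $\lambda_n/\theta_n\le d^2$ for all $n$, that $\theta_n\to0$, and that $\sum\alpha_n\lambda_n=\infty$. Then $\Omega=\{q\}$ and $z_n\to q$ strongly.*

*Proof* For $z\in C$ we have $\langle Tz,z-q\rangle\ge\kappa\|z-q\|^2$. If $z\in\Omega$, the left side is nonpositive, so $z=q$. Put $s_n=2\kappa\alpha_n\lambda_n$, and note that $s_n\le2\kappa d^2\theta_n\to0$. By (2.1) and Step 2,

$$
\|z_{n+1}-q\|^2\le(1-s_n)\|z_n-q\|^2+s_n\,\frac{\theta_nR^2}{2\kappa}.
$$

Lemma 1.1 finishes the proof. □

If $F$ and $K$ are monotone, then so is $T$, because the cross terms cancel. In that case $\Omega$ is contained in the closed convex set of Minty solutions,

$$
\Omega_*=\{p\in C:\langle Ty,y-p\rangle\ge0\ \text{ for all } y\in C\}.
$$

The next proof uses no resolvents. It locates weak cluster points by averaging, an idea from Bruck's ergodic method [4]. Nonincreasing sequences $\{\theta_n\}$ are allowed without any slow-variation condition, in analogy with the continuous-time theorem of Cominetti, Peypouquet and Sorin [8].

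**Theorem 2.3** *Let $F$ and $K$ be bounded and monotone, and let $\Omega\ne\emptyset$. Assume that $\lambda_n/\theta_n\le d^2$ for all $n$, and that*

(i) $\theta_n\to0$ *and* $\lambda_n/\theta_n\to0$;

(ii) $\sum t_n=\infty$;

(iii) $(\theta_n-\theta_{n-1})^+/t_n\to0$, *where* $a^+=\max\{a,0\}$.

*Then $z_n\to p:=P_{\Omega_*}w$ strongly. If $F$ and $K$ are continuous, then $p\in\Omega$. If $C\subseteq(I+T)(C)$, then $Tp=0$, so again $p\in\Omega$.*

*Proof* As in Step 2 above, $z_n\in B$ and $\varepsilon_n\le\min\{1,M^2\lambda_n/\theta_n\}$. In particular $\varepsilon_n\to0$. Define averages $x_n\in B$ by $x_0=z_0$ and $x_{n+1}=(1-t_n)x_n+t_nz_n$.

*Step 1. Every weak cluster point of $\{x_n\}$ lies in $\Omega_*$.* Fix $y\in C$, and for $n\ge1$ put

$$
c_n=\theta_{n-1}\|z_n-y\|^2+2\langle Ty,x_n-y\rangle .
$$

Multiply (2.1) by $\theta_n$ and use $\langle Tz_n,z_n-y\rangle\ge\langle Ty,z_n-y\rangle$. This yields

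$$
c_{n+1}\le(1-t_n)c_n+(\theta_n-\theta_{n-1})^+\|z_n-y\|^2+t_n\theta_n\big(\|w-y\|^2+1\big).
$$

The last two terms are $o(t_n)$, so Lemma 1.1 gives $\limsup_n\langle Ty,x_n-y\rangle\le0$. Since $y$ is arbitrary and $C$ is weakly closed, the claim follows. Boundedness of $\{x_n\}$ and weak lower semicontinuity of the norm now give

$$
\liminf_n\|x_n-w\|\ge\operatorname{dist}(w,\Omega_*)=\|p-w\|.\tag{2.3}
$$

*Step 2. Convergence to $p$.* Put $e_n=\|z_n-p\|^2+\|x_n-w\|^2-\|p-w\|^2$. Take $y=p$ in (2.1), where $\langle Tz_n,z_n-p\rangle\ge0$, and add the inequality

$$
\|x_{n+1}-w\|^2\le(1-t_n)\|x_n-w\|^2+t_n\|z_n-w\|^2 .
$$

The result is $e_{n+1}\le(1-t_n)e_n+t_n\varepsilon_n$. Hence $\limsup_ne_n\le0$ by Lemma 1.1, and (2.3) forces $z_n\to p$.

*Step 3. Identification of the limit.* Suppose $T$ is continuous. For $z\in C$ and $0<s\le1$, the definition of $\Omega_*$ gives $\langle T(p+s(z-p)),z-p\rangle\ge0$. Letting $s\to0$ shows that $p\in\Omega$; this is Minty's argument. Suppose instead that $p=y+Ty$ for some $y\in C$. Then $0\le\langle Ty,y-p\rangle=-\|Ty\|^2$, so $y=p$ and $Tp=0$. □

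**Remark 2.2** Condition (iii) follows from the condition $(\theta_{n-1}/\theta_n-1)/t_n\to0$ of [13, Theorem 2.3]. That theorem asserts convergence to a zero of $T$. Its proof uses the range condition, which it infers from "property (P)":

$$
D(F)\subseteq(I+rF)(D(F))-D(K),\qquad D(K)\subseteq(I+rK)(D(K))+D(F)\qquad(r>0).
$$

Theorem 2.3 above gives the asserted conclusion under the range condition, but property (P) does not suffice.

To see this, take $H=D(F)=D(K)=\mathbb R$, $F=0$ and $K=\operatorname{sgn}$, with $\operatorname{sgn}0=0$. These mappings are bounded and monotone, property (P) holds trivially, and $\Omega=T^{-1}(0)=\{[0,0]\}$. For $w=[1,0]$ and any $z=[u,v]$ we have $\langle Tz,z-w\rangle=v+|v|\ge0$, so $w\in\Omega_*$. Let $\alpha_n=1$, $\theta_n=(n+N)^{-1/4}$ and $\lambda_n=(n+N)^{-2/3}$. For large $N$, these parameters satisfy the conditions of both theorems with any prescribed threshold. Theorem 2.3 then gives $z_n\to w\notin\Omega$.

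Theorems 2.4 and 2.5 of [13] are not treated here.
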